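\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathsf P}
\newcommand{\E}{\mathsf E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ev}{\mathbf e}
\newcommand{\eps}{\varepsilon}

\title{\Large Sharp Dimension Conditions for Testing Correlation Structures of Matrix-Valued Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests of cross-sectional correlation in a panel of $n$ matrices of size $p\times q$ must account for an unknown $q\times q$ temporal covariance. Chen, Yang, Xu, Xia, Wang and Shen whiten the data with a sample estimate. They prove Gumbel limits for one-sample and two-sample maximum statistics when $q^3=o(np)$, up to logarithms. We extend such inference to $q$ proportional to $np$ in the same sub-Gaussian model. Their one-sample limit is shown to hold whenever $q\log p=o(np)$, and this condition is sharp. We find the limit at the boundary, beyond which the size of their test can tend to zero or to one. A closed-form correction restores the Gumbel limit for all $q\le(1-\eps)np$ and every temporal covariance. Their two-sample test can fail much earlier, because whitening biases nonzero correlations. We give a cross-fitted test that is valid in the proportional regime, needs no sparsity, and detects and locates differences at the rate $\{\log p/(nq)\}^{1/2}$.
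\end{abstract}

\section{Introduction}

Industry returns recorded in several countries form a sample of matrices: $X_k$ holds the returns of $p$ industries over $q$ months in country $k$, for $k=1,\dots,n$. An investor cares about the dependence among industries, and the dependence over time is a nuisance. \citet{CY} model the covariance of $X_k$ as $B\otimes A$, with $A$ for industries and $B$ for time. They study the {\bf one-sample} hypothesis
\[
H_0:\ A\text{ is diagonal},
\]
and the {\bf two-sample} hypothesis that two groups share the correlation matrix $R_A$ of $A$,
\[
H_0^*:\ R_A^{(1)}=R_A^{(2)}.
\]
Their main results (Theorems 1 and 4 there) give Gumbel null limits for the largest standardized entry of a pre-whitened estimate. Both require
\begin{equation}\label{C3}
q^3\log q\,\log^3\max(p,q,n)=o(np).
\end{equation}
The estimate itself is defined for all $q<np$. As the authors point out, their data, with $q=198$ and $np\approx650$, do not meet \eqref{C3}. Their simulations also show a loss of size as $q/(np)$ grows.

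This article describes what happens between \eqref{C3} and $q\approx np$.
\begin{enumerate}
\item For their one-sample statistic, \eqref{C3} can be replaced by $q\log p=o(np)$ and by nothing weaker. We find the limit law when $q\log p\asymp np$ (Theorem \ref{th2}).
\item A corrected statistic has the Gumbel limit for all $q\le(1-\eps)np$, all $n\ge1$ and every positive definite $B$ (Theorem \ref{th1}).
\item A cross-fitted two-sample statistic has the Gumbel limit for $q$ proportional to $np$, with arbitrary temporal covariances and no sparsity of $R_A$ (Theorems \ref{th3} and \ref{th4}). A change of statistic is necessary here (Proposition \ref{prop}).
\end{enumerate}

\subsection{Literature Review}

For vector-valued data, limit laws for the largest sample correlation go back to \citet{J}, and two-sample maximum tests to \citet{CLX13}. \citet{XL} used sample pre-whitening to test matrix normal graphs. Both they and \citet{CY} prove validity by showing that the statistic is close to the one that uses the true $B$. This comparison is unavailable when $q\asymp np$, since the sample estimate of $B$ is then inconsistent in spectral norm.

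\citet{CL} avoid whitening and correct the variance instead. Their one-sample test allows a larger nuisance dimension than ours, but assumes normal data and a well-conditioned, weakly sparse nuisance covariance. \citet{LB} treat simultaneous inference on several Gaussian partial correlation graphs. For unstructured factors, \citet{FO} obtain near-optimal estimation rates in the matrix normal model, and \citet{H} describes the obstacles to testing when columns outnumber rows. Our one-sample analysis concerns the entries of a large random projection, whose diagonal was studied by \citet{AY}. To our knowledge, \eqref{C3} is the weakest published condition for the two problems above with sub-Gaussian data and unstructured $B$. Table \ref{tab1} gives the comparison.

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
Problem&Source&Statistic&Range of $q$&Spectrum of $B$\\\midrule
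One-sample&\citet{CY}&$M_n$&\eqref{C3}&bounded above and below\\
&Theorem \ref{th2}&$M_n$&$q\log p=o(np)$, sharp&bounded above and below\\
&Theorem \ref{th1}&$T_n$&$q\le(1-\eps)np$&arbitrary\\
Two-sample&\citet{CY}&$M_n^*$&\eqref{C3}&bounded above and below\\
&Theorem \ref{th3}&$T_n^*$&$q\le(1-\eps)(n-\lceil n/L\rceil)p$&arbitrary\\
\bottomrule
\end{tabular}
\caption{Conditions for the Gumbel limit. Here $L$ is the number of folds.}\label{tab1}
\end{table}

\subsection{The Kronecker Product Model}

We use the matrix sub-Gaussian model of \citet{CY},
\[
X_k=A^{1/2}W_kB^{1/2},\qquad k=1,\dots,n.
\]
Here $A=(a_{i,j})$ and $B$ are positive definite. The entries of $W_1,\dots,W_n$ are independent copies of a sub-Gaussian variable $w$ with mean zero and variance one. Symmetry of $w$ is not assumed. Write
\[
N=np,\qquad \gamma=q/N,\qquad \kappa=\E w^4 .
\]

\subsection{Roadmap}

Sections \ref{one} and \ref{two} define the procedures, and Section \ref{theory} states their properties. Section \ref{num} compares the theory with published simulations, and Section \ref{conc} concludes. All proofs are in the Supplement.

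\section{One-Sample Testing of Non-correlation}\label{one}

Let $\tilde B=N^{-1}\sum_kX_k'X_k$ and $Y_k=X_k\tilde B^{-1/2}$. A Moore--Penrose inverse is used if $\tilde B$ is singular. Put
\[
\hat A=(\hat a_{i,j})=\frac1{nq}\sum_kY_kY_k',\qquad
\hat\theta_{i,j}=\frac1{nq}\sum_{k,l}\{(Y_k)_{i,l}(Y_k)_{j,l}-\hat a_{i,j}\}^2 .
\]
The statistic of \citet{CY} is $M_n=\max_{i<j}M_{i,j}$, where $M_{i,j}=nq\,\hat a_{i,j}^2/\hat\theta_{i,j}$. Define
\[
x_p(t)=4\log p-\log\log p+t,\qquad \mathcal G(t)=\exp\{-(8\pi)^{-1/2}e^{-t/2}\}.
\]
We say that a statistic $U$ has the \emph{Gumbel limit} if $\pr\{U\le x_p(t)\}\to\mathcal G(t)$ for all $t$. The test based on $U$, at nominal level $\alpha$, rejects when $U\ge x_p(\mathcal G^{-1}(1-\alpha))$.

To motivate the correction, stack $X_1,\dots,X_n$ into an $N\times q$ matrix with rows indexed by $(k,i)$. Let $P$ be the orthogonal projection onto its column space. Then
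\begin{equation}\label{proj}
\hat a_{i,j}=\frac1{n\gamma}\sum_kP_{(k,i),(k,j)} .
\end{equation}
Thus $\hat A$ does not depend on $B$, and $\tr\hat A=p$ when $\tilde B$ is invertible. Every projection satisfies
\begin{equation}\label{ward}
\sum_{b\ne a}P_{a,b}^2=P_{a,a}(1-P_{a,a}).
\end{equation}
This suggests that the variance of $P_{a,b}$ is proportional to $P_{a,a}(1-P_{a,a})P_{b,b}(1-P_{b,b})$. The statistic $M_n$ ignores the factors $1-P_{a,a}$. We therefore set
\[
\hat d_i=\hat a_{i,i}(1-\gamma\hat a_{i,i}),\qquad
T_{i,j}=\frac{nq\,\hat a_{i,j}^2}{\hat d_i\hat d_j}\cdot\frac1p\sum_{m=1}^p\hat d_m,\qquad
T_n=\max_{i<j}T_{i,j}.
\]
This statistic is a function of $\hat A$ alone and has no tuning parameter.

\section{Two-Sample Testing of Correlation Matrix Equality}\label{two}

Consider two independent groups $g=1,2$ of sizes $n_g$. Let $\hat r^{(g)}_{i,j}$ be the correlations computed from $\hat A^{(g)}$. The statistic of \citet{CY} is
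\[
M_n^*=\max_{i<j}\frac{(\hat r^{(1)}_{i,j}-\hat r^{(2)}_{i,j})^2}{\sum_g\hat\theta^{(g)}_{i,j}/(n_gq\,\hat a^{(g)}_{i,i}\hat a^{(g)}_{j,j})}.
\]
Whitening an observation by a matrix computed from that observation can bias a nonzero correlation by order $\gamma$. The biases in the two groups need not cancel. We remove them by cross-fitting, a device familiar from semiparametric estimation \citep{DML}.

Drop the group label for the moment. Fix $L\ge2$, and split $\{1,\dots,n\}$ into folds $I_1,\dots,I_L$ whose sizes differ by at most one. Define
\[
\tilde B_s=\frac1{(n-|I_s|)p}\sum_{k\notin I_s}X_k'X_k,\qquad
\check A=\frac1{nq}\sum_{s=1}^L\sum_{k\in I_s}X_k\tilde B_s^{-1}X_k'.
\]
Imperfect whitening reduces the effective sample size below $nq$, as in \citet{CL}. Let $V_s$ be the average of $\|X_k\tilde B_s^{-1}X_{k'}'\|_F^2$ over distinct $k,k'\in I_s$. This is a $U$-statistic of the kind used by \citet{CQ}. We estimate the effective sample size by
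\[
\hat\nu=(nq\tr\check A)^2\Big/\sum_s|I_s|V_s .
\]
Let $r_{i,j}$ and $\check r_{i,j}$ be the correlations of $A$ and $\check A$. Their Fisher transforms are $z_{i,j}=\tanh^{-1}r_{i,j}$ and $\check z_{i,j}=\tanh^{-1}\check r_{i,j}$. Our statistic is
\[
T_n^*=\max_{i<j}T^*_{i,j},\qquad T^*_{i,j}=\frac{(\check z^{(1)}_{i,j}-\check z^{(2)}_{i,j})^2}{1/\hat\nu_1+1/\hat\nu_2}.
\]
The support $\Psi^*=\{(i,j):i<j,\ r^{(1)}_{i,j}\ne r^{(2)}_{i,j}\}$ is estimated by $\hat\Psi^*=\{(i,j):i<j,\ T^*_{i,j}\ge4\log p\}$.

\section{Theoretical Properties}\label{theory}

Limits are taken as $p\to\infty$ along arbitrary sequences of models that satisfy the stated conditions with fixed constants. The conclusions are therefore uniform over such models. Either $n$ or $q$ may stay bounded. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_1$ for the nuclear norm, and $\ev_i$ for coordinate vectors. The positive constants $c,C$ may vary between occurrences.

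\subsection{Theoretical Properties for Testing of Non-correlation}

\begin{itemize}
\item[(D1)] $\log p=o((nq)^{1/5})$, and the eigenvalues of $A$ lie in $[c_0^{-1},c_0]$.
\item[(D2)] $\E\exp(w^2/c_2)\le2$.
\item[(D3)] $q\le(1-\eps)np$ for a constant $\eps\in(0,1)$.
\end{itemize}
Conditions (D1) and (D2) are taken from the setting of \citet{CY}. Condition (D3) replaces \eqref{C3}.

\begin{theorem}\label{th1}
Assume (D1)--(D3), and let $B$ be any positive definite matrix. Under $H_0$, for every $t\in\mathbb R$,
\[
\pr(T_n-4\log p+\log\log p\le t)\to\exp\Big(-\frac1{\sqrt{8\pi}}e^{-t/2}\Big).
\]
If $w$ is normal, (D3) can be replaced by $q<np$ and $\log p=o(\{n(np-q)\}^{1/5})$.
\end{theorem}

The range cannot extend to $q\ge np$. For normal data $P$ is then the identity, so $\hat A$ is constant. The next result determines when the correction matters.

\begin{theorem}\label{th2}
Assume (D1)--(D3) and $H_0$, and let the eigenvalues of $B$ lie in $[c_1^{-1},c_1]$. Put $\zeta=q\log p/(np)$ and $\sigma_i=p\,a_{i,i}/\tr A$.
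\begin{itemize}
\item[(i)] If $\zeta=O(1)$, then for every $t$,
\[
\pr\{M_n\le x_p(t)\}-\mathcal G(t)^{\chi}\to0,\qquad
\chi=\exp\Big(\frac{2\zeta}p\sum_i\sigma_i^2\Big)\Big(\frac1p\sum_ie^{-2\zeta\sigma_i}\Big)^2 .
\]
In particular, $M_n$ has the Gumbel limit whenever $q\log p=o(np)$.
\item[(ii)] If $A=I$, then $M_n$ has the Gumbel limit if and only if $\zeta\to0$. If $\zeta\to\infty$, the size of the test based on $M_n$ tends to zero.
\item[(iii)] Suppose that half of the $a_{i,i}$ equal $1$ and the others equal $3$. If $\gamma\to0$ and $\zeta\to\infty$, the size of that test tends to one.
\end{itemize}
\end{theorem}

Part (iii) shows that the uncorrected test need not be conservative when the variances are unequal.

\subsection{Theoretical Properties for Testing of Correlation Matrix Equality}

The condition $q\log p=o(np)$ does not suffice for $M_n^*$.

\begin{proposition}\label{prop}
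Let both groups be normal, with $B^{(g)}=I$, $A^{(g)}=I+(\ev_1\ev_2'+\ev_2\ev_1')/2$ and $n_1=2n_2$. Assume (D1) and (D3) for both. If $q/n_2\to\infty$ and $q^3/(n_2p^2\log p)\to\infty$, the test based on $M_n^*$ rejects the true hypothesis $H_0^*$ with probability tending to one.
\end{proposition}

An example is fixed $n_2$ and $q\asymp p^{3/4}$. For the cross-fitted statistic we impose the following on each group.
\begin{itemize}
\item[(D3$^*$)] $n_g\ge2L$ and $q\le(1-\eps)(n_g-\lceil n_g/L\rceil)p$.
\item[(D4$^*$)] Either $|\kappa_g-3|\le2-\eps$, or $A^{(g)}$ is diagonal.
\end{itemize}

\begin{remark}
Condition (C4$^*$) of \citet{CY} asks for elliptical fourth moments. With independent entries this forces $\kappa_g=3$, because it gives $\E w_1^4=3\E w_1^2w_2^2$. Hence (D4$^*$) is weaker. Their (C5$^*$) limits the number of non-negligible correlations to fewer than $p$. We need neither that condition nor $n_1\asymp n_2$. On the other hand, we need at least four matrices in each group.
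\end{remark}

Write $\delta_{i,j}=z^{(1)}_{i,j}-z^{(2)}_{i,j}$.

\begin{theorem}\label{th3}
Let both groups satisfy (D1), (D2), (D3$^*$) and (D4$^*$), with arbitrary positive definite $B^{(g)}$. Then, whether or not $H_0^*$ holds, each of
\[
\max_{i<j}\frac{(\check z^{(1)}_{i,j}-\check z^{(2)}_{i,j}-\delta_{i,j})^2}{1/\hat\nu_1+1/\hat\nu_2}
\qquad\text{and}\qquad
\max_{i<j}\hat\nu_g(\check z^{(g)}_{i,j}-z^{(g)}_{i,j})^2
\]
has the Gumbel limit. In particular, $T_n^*$ has the Gumbel limit under $H_0^*$. Moreover, there are deterministic $\nu_g\in[cn_gq,n_gq]$ with $\hat\nu_g/\nu_g=1+O_p(p^{-1/2})$, and $\nu_g/(n_gq)\to1$ if $q=o(n_gp)$.
\end{theorem}

\begin{theorem}\label{th4}
Under the conditions of Theorem \ref{th3}, put $\omega^2=1/\nu_1+1/\nu_2$.
\begin{itemize}
\item[(i)] If $\max_{i<j}|\delta_{i,j}|\ge c'\omega\sqrt{\log p}$ for a constant $c'>2$, the power of the test based on $T_n^*$ tends to one.
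\item[(ii)] If $|\delta_{i,j}|\ge4\omega\sqrt{\log p}$ for all $(i,j)\in\Psi^*$, then $\pr(\hat\Psi^*=\Psi^*)\to1$.
\end{itemize}
The same holds for one sample, with $\hat\nu\check z_{i,j}^2$, $z_{i,j}$ and $1/\nu$ in place of $T^*_{i,j}$, $\delta_{i,j}$ and $\omega^2$.
\end{theorem}

Note that $|\delta_{i,j}|\ge|r^{(1)}_{i,j}-r^{(2)}_{i,j}|$. So the rate $\{\log p/(nq)\}^{1/2}$, obtained by \citet{CY} under \eqref{C3}, is kept when $q\asymp np$.

\section{Comparison with Published Simulations}\label{num}

For $A=I$, Theorem \ref{th2} approximates the size of the nominal $5\%$ test based on $M_n$ by $1-0.95^{\exp(-2\zeta)}$. Table \ref{tab2} compares this with the sizes reported for ``One sample cov: sample-est'' in Table 2 of \citet{CY}. The formula has no fitted constant and follows the reported pattern, though it is usually somewhat higher. We ran no new simulations.

\begin{table}[h]
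\centering\small
\begin{tabular}{llcccc}
\toprule
&$(n,q)$&$(10,50)$&$(10,200)$&$(50,50)$&$(50,200)$\\\midrule
$p=50$&reported&1.9&0.1&3.9&1.8\\
&Theorem \ref{th2}&2.3&0.2&4.3&2.7\\
$p=200$&reported&3.4&1.0&5.3&3.3\\
&Theorem \ref{th2}&3.9&1.8&4.7&4.1\\
\bottomrule
\end{tabular}
\caption{Size in percent of the uncorrected one-sample test.}\label{tab2}
\end{table}

\section{Conclusions}\label{conc}

In the one-sample problem, estimation of the temporal covariance can be ignored over the whole null class exactly when $q\log p=o(np)$. A variance correction, or cross-fitting for two samples, gives valid inference for $q$ proportional to $np$.

Some questions remain. Our power results concern the cross-fitted statistics and not $T_n$. The case $q/(np)\to1$ is covered only for one normal sample. We have not determined the exact range of validity of $M_n^*$.

\section*{Supplementary Material}
\setcounter{subsection}{0}
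\renewcommand{\thesubsection}{A.\arabic{subsection}}

Section \ref{tools} fixes notation and lists the published results we use. Section \ref{proofs} derives the theorems from four lemmas, which are stated and proved in Section \ref{lemmas}.

\subsection{Notation and Tools}\label{tools}

Rescale $A$ and $B$ so that $\tr A=p$. Under $H_0$ we then have $A=\diag(\sigma_i)$.

Write $\xi=O_*(b)$ if $\|\xi\|_{L^r}\le C_rb$ for every fixed $r$, uniformly in all indices. Such bounds can be added and multiplied. The maximum of $p^C$ variables that are $O_*(b)$ is $O_*(p^\eta b)$ for every $\eta>0$. An event is \emph{negligible} if its probability is $O(N^{-D})$ for every $D$. A negligible event can be ignored when proving $\xi=O_*(b)$, provided $b\ge N^{-C}$ and $\xi=O_*(N^C)$. This will always be the case.

\begin{itemize}
\item[(F1)] For a vector $\mathbf w$ of independent copies of $w$ and a fixed matrix $D$,
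\[
\pr(|\mathbf w'D\mathbf w-\tr D|>x)\le2\exp\{-c\min(x^2/\|D\|_F^2,\ x/\|D\|)\}.
\]
Thus $\mathbf w'D\mathbf w-\tr D=O_*(\|D\|_F)$. Also $y'\mathbf w=O_*(\|y\|)$ for fixed $y$. The norm of an $m\times m'$ matrix of such entries exceeds $C(\sqrt{m+m'}+x)$ with probability at most $2e^{-x^2}$ \citep{RV13}. We often apply these bounds conditionally.
\item[(F2)] If $m\ge m'$, the least singular value of that matrix is below $x(\sqrt m-\sqrt{m'-1})$ with probability at most $(Cx)^{m-m'+1}+e^{-cm}$ \citep[Theorem 1.1]{RV09}.
\item[(F3)] Let $\xi$ be a function of independent variables, and obtain $\xi^{[\beta]}$ by resampling the $\beta$th one. For $r\ge2$, $\|\xi-\E\xi\|_{L^r}\le C_r\|\{\sum_\beta(\xi-\xi^{[\beta]})^2\}^{1/2}\|_{L^r}$ \citep[Theorem 2]{BBLM}.
\item[(F4)] If $G\in\mathbb R^d$, $d\ge2$, is normal with variances at least $c$, then $\pr(G\le y+x\mathbf 1)-\pr(G\le y)\le Cx\sqrt{\log d}$ for $x>0$. This is Nazarov's inequality \citep[Lemma A.1]{CCK17}.
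\item[(F5)] Take $m$ i.i.d.\ centered vectors in $\mathbb R^d$ whose coordinates have bounded sub-exponential norms and variances at least $c$. If $\log^5(dm)=o(m)$, their normalized sum and the normal vector with the same covariance give the same probability to rectangles, up to a uniform $o(1)$ \citep{K,CCKK}.
\item[(F6)] Let $G\in\mathbb R^d$ be centered normal with unit variances, correlations at most $1-c$ in modulus, and bounded row sums of squared correlations. As $d\to\infty$, $\pr(\max_eG_e^2-2\log d+\log\log d\le x)\to\exp(-\pi^{-1/2}e^{-x/2})$ \citep[Lemma 6]{CLX14}. For $d\sim p^2/2$ this is our Gumbel limit.
\end{itemize}

\noindent{\bf Reduced Gram matrices.} These are the matrices $S=N^{-1}\sum_kW_k'A_kW_k$ of two types.
\begin{itemize}
\item Under $H_0$ and (D3), each $A_k$ is $A$ with at most four diagonal entries set to zero.
\item Under (D3$^*$), $A_k=0$ for $k\in I_s$, and $A_k=nA/(n-|I_s|)$ otherwise.
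\end{itemize}
In both cases at least $q+cN$ rows are retained. By (F1) and (F2), the spectrum of $S$ lies in a fixed interval $[c_3,C_3]\ni1$, with $c_3>0$, outside a negligible event. Define the \emph{truncated inverse} $K$ to be $S^{-1}$ if the spectrum lies in $[c_3/2,2C_3]$, and $I$ otherwise. Then $K$ and $K^{-1}$ are always bounded. Put
\[
\phi_1(K)=q^{-1}\tr K,\qquad\phi_2(K)=q^{-1}\tr K^2,\qquad\phi_3(K)=q^{-1}\sum_lK_{l,l}^2 .
\]
From now on $\alpha=(k,m,l)$ and $\beta$ index entries, with $w_\alpha=(W_k)_{m,l}$. We write $S^\alpha$ and $K^\alpha$ for $S$ and $K$ computed with $w_\alpha$ set to zero.

\medskip\noindent{\bf Two deletion schemes.} To each pair $e=\{i,j\}$ attach fixed orthonormal vectors $u_e,v_e\in\mathbb R^p$, and let $H_e=(u_ev_e'+v_eu_e')/2$. Define
\[
F_e=(nq)^{-1/2}\sum_ku_e'W_kK_{e,k}W_k'v_e,
\]
where the weights $K_{e,k}$ are chosen in one of two ways.
\begin{itemize}
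\item \emph{Variable deletion}, used under $H_0$. For $|J|\le4$, let $K_J$ be the truncated inverse obtained by deleting the variables in $J$ from every observation. Take $u_e=\ev_i$, $v_e=\ev_j$ and $K_{e,k}=K_e$. Put $t_r=\E\phi_r(K_\emptyset)$.
\item \emph{Fold deletion}. Let $K_{(s)}$ be the truncated inverse that omits fold $s$. Take $K_{e,k}=K_{(s)}$ for $k\in I_s$. Put $t_r=\sum_s(|I_s|/n)\E\phi_r(K_{(s)})$.
\end{itemize}
In both schemes $c\le t_1^2\le t_3\le t_2\le C$. Also $F_e=O_*(1)$ and $\max_e|F_e|=O_p(\sqrt{\log p})$ by (F1). Define
\begin{equation}\label{Sigma}
\Omega_{e,f}=2\tr(H_eH_f),\qquad\Omega^d_{e,f}=\sum_m(H_e)_{m,m}(H_f)_{m,m},\qquad\Sigma=t_2\Omega+(\kappa-3)t_3\Omega^d .
\end{equation}
Under variable deletion $\Sigma=t_2I$. In that scheme we also put
\[
\lambda_i=(1+\gamma t_1\sigma_i)^{-1},\qquad h_i=t_1\sigma_i\lambda_i,\qquad\text{so that}\quad1-\gamma h_i=\lambda_i .
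\]
These numbers are bounded away from zero and infinity.

\subsection{Proofs of Theorems}\label{proofs}

\noindent{\bf Proof of Theorem \ref{th1}.}
By Lemma \ref{L3}(b,c), uniformly in $i$,
\[
\hat d_i=t_1\sigma_i\lambda_i^2+o_p(1/\log p),\qquad p^{-1}\sum_m\hat d_m=t_1^2/t_2+o_p(1/\log p).
\]
Lemma \ref{L3}(a) then gives $\max_e|T_e-F_e^2/t_2|=o_p(1)$. By Lemma \ref{L2}, the $F_e/\sqrt{t_2}$ may be replaced by independent standard normal variables in the probability of any rectangle. For such a variable $Z$ and bounded $s$, we have $\pr\{Z^2>x_p(s)\}\sim(2\pi)^{-1/2}p^{-2}e^{-s/2}$. Hence, for every set $\mathcal E$ of pairs and every bounded deterministic array $(s_e)$,
\begin{equation}\label{joint}
\pr\{T_e\le x_p(s_e)\text{ for all }e\in\mathcal E\}=\exp\Big(-\frac1{\sqrt{2\pi}\,p^2}\sum_{e\in\mathcal E}e^{-s_e/2}\Big)+o(1).
\end{equation}
Taking all pairs and $s_e=t$ proves the first claim.

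Now let $w$ be normal. By passing to subsequences we may assume $q>N/2$. The range of $P$ is $(I_n\otimes A)^{1/2}\mathcal V$, where $\mathcal V$ is a uniformly distributed subspace of dimension $q$. Its orthogonal complement is $(I_n\otimes A)^{-1/2}\mathcal V^\perp$. So $I-P$ has the law of the projection in the model with parameters $(A^{-1},N-q)$. With $\ell_i=n^{-1}\sum_kP_{(k,i),(k,i)}$, equation \eqref{proj} gives
\[
T_{i,j}=\Big(\sum_kP_{(k,i),(k,j)}\Big)^2\frac{\sum_m\ell_m(1-\ell_m)}{\ell_i(1-\ell_i)\ell_j(1-\ell_j)} .
\]
This is unchanged when $P$ is replaced by $I-P$. The first claim applies to the model $(A^{-1},N-q)$ and completes the proof. \hfill$\blacksquare$

\medskip\noindent{\bf Proof of Theorem \ref{th2}.}
Since $\tr\hat A=p$ outside a negligible event,
\begin{equation}\label{ratio}
M_{i,j}=T_{i,j}\,\frac{(1-\gamma\hat a_{i,i})(1-\gamma\hat a_{j,j})}{1-\gamma p^{-1}\sum_m\hat a_{m,m}^2}\cdot\frac{\hat a_{i,i}\hat a_{j,j}}{\hat\theta_{i,j}} .
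\end{equation}
If $\gamma\to0$, then $t_1\to1$ by Lemma \ref{L1}(c), so $\max_i|\hat a_{i,i}-\sigma_i|=o_p(1)$. Put $\bar\sigma_2=p^{-1}\sum_m\sigma_m^2$. Lemmas \ref{L3}(b) and \ref{L4} give, uniformly in $i<j$,
\begin{equation}\label{expand}
M_{i,j}=T_{i,j}\{1+\gamma(\bar\sigma_2-\sigma_i-\sigma_j)+o_p(\gamma+1/\log p)\}.
\end{equation}

(i) If $\zeta$ is bounded, then $M_{i,j}\le x_p(t)$ is equivalent to $T_{i,j}\le x_p(s_{i,j})+o_p(1)$. Here $s_{i,j}=t-4\zeta(\bar\sigma_2-\sigma_i-\sigma_j)$ and the error is uniform. Apply \eqref{joint}.

(ii) Here $\chi=e^{-2\zeta}$, so (i) settles every subsequence on which $\zeta$ is bounded. Suppose $\zeta\to\infty$. All $h_i$ are equal, so $\tr\hat A=p$ and Lemma \ref{L3}(b) give $h_i=1+o(1/\log p)$. By \eqref{ratio} and the second part of Lemma \ref{L4}, $M_n\le T_n\{1-\gamma+o_p(1/\log p)\}$. Thus $M_n-x_p(0)\le-3\zeta+O_p(1)$, which tends to $-\infty$ in probability.

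(iii) Here $\sigma_i\in\{1/2,3/2\}$ and $\bar\sigma_2=5/4$. Let $\mathcal E$ consist of the pairs with $\sigma_i=\sigma_j=1/2$. By \eqref{joint}, $\max_{\mathcal E}T_e=x_p(0)+O_p(1)$. By \eqref{expand}, $M_n-x_p(0)\ge\zeta\{1+o_p(1)\}$, which tends to $\infty$. \hfill$\blacksquare$

\medskip\noindent{\bf Proof of Proposition \ref{prop}.}
Work within one group, and rotate the first two rows of each $X_k$ by $45$ degrees. This preserves normality and $\tilde B$, and it turns $A$ into $\diag(3/2,1/2,1,\dots,1)$. Lemma \ref{L3}(b) and $\tr\hat A=p$ give $t_1=(1-\gamma)^{-1}+o(1)$. By Lemma \ref{L1}(d),
\[
s:=\gamma\phi_1(K_{\{1,2\}})=\frac{\gamma}{1-\gamma}\{1+o_p(1)\}.
\]
The assumptions imply $(nq)^{-1/2}+p^{-1}=o(\gamma)$. By \eqref{diag} below and Lemma \ref{L3}(a), the leading $2\times2$ block of the rotated $\hat A$ is
\[
\gamma^{-1}\diag\Big(\frac{3s}{2+3s},\frac s{2+s}\Big)+o_p(\gamma).
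\]
Rotating back gives $\hat r_{1,2}=2/(4+3s)+o_p(\gamma)$. Since $\gamma_2=2\gamma_1$, we get $|\hat r^{(1)}_{1,2}-\hat r^{(2)}_{1,2}|\ge c\gamma_2$ with probability tending to one.

The law of $Y_k$ is invariant under right multiplication by orthogonal matrices, and its rows have norm $O_*(\sqrt q)$. Its entries therefore have bounded fourth moments, so $\hat\theta_{1,2}=O_p(1)$. Also $\hat a_{1,1},\hat a_{2,2}\ge c$ with probability tending to one. As $n_2q\gamma_2^2/\log p\to\infty$, it follows that $M_n^*/\log p\to\infty$ in probability. \hfill$\blacksquare$

\medskip\noindent{\bf Proof of Theorem \ref{th3}.}
Use fold deletion, first within one group. Outside a negligible event, $X_k\tilde B_s^{-1}X_{k'}'=A^{1/2}W_kK_{(s)}W_{k'}'A^{1/2}$. By Lemma \ref{L1}(b), $\hat t_1:=\sum_s(|I_s|/n)\phi_1(K_{(s)})=t_1+O_*(p^{-1/2})$.

\emph{Effective sample size.} By (F1), $\tr\check A=p\hat t_1\{1+O_p(p^{-1/2})\}$. For distinct $k,k'\in I_s$, put $D=K_{(s)}W_{k'}'AW_{k'}K_{(s)}$, which is positive semidefinite. Since $\|D\|_F\le\tr D$, applying (F1) to $W_k$ and then to $W_{k'}$ gives
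\[
\tr(AW_kDW_k')=p\tr D\,\{1+O_*(p^{-1/2})\}=p^2q\,\phi_2(K_{(s)})\{1+O_*(p^{-1/2})\}.
\]
The left side is a summand of $V_s$. Hence $\hat\nu/\nu=1+O_p(p^{-1/2})$, where $\nu=nq\,t_1^2/t_2\in[cnq,nq]$. By Lemma \ref{L1}(c), $\nu/(nq)\to1$ when $\gamma\to0$.

\emph{Linearization.} Let $g_i=A^{1/2}\ev_i/\sqrt{a_{i,i}}$. For $e=\{i,j\}$ the vectors $g_\pm=(g_i\pm g_j)/\sqrt{2(1\pm r_{i,j})}$ are orthonormal. Choose $u_e=(g_++g_-)/\sqrt2$ and $v_e=(g_+-g_-)/\sqrt2$. Then
\begin{equation}\label{He}
H_e=\frac{g_ig_j'+g_jg_i'-r_{i,j}(g_ig_i'+g_jg_j')}{2(1-r_{i,j}^2)} .
\end{equation}
By (F1), the errors $\xi_{i,j}=\check a_{i,j}/\sqrt{a_{i,i}a_{j,j}}-\hat t_1r_{i,j}$ are uniformly $O_p(\sqrt{\log p/(nq)})$. For $i\ne j$ we have $|r_{i,j}|\le1-c_0^{-2}$. Taylor's formula and (D1) now give, uniformly in $e$,
\[
\check z_e-z_e=\frac{\xi_{i,j}-r_{i,j}(\xi_{i,i}+\xi_{j,j})/2}{\hat t_1(1-r_{i,j}^2)}+O_p\Big(\frac{\log p}{nq}\Big)
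=\frac1{\sqrt\nu}\Big\{\frac{F_e}{\sqrt{t_2}}+o_p\Big(\frac1{\sqrt{\log p}}\Big)\Big\}.
\]
Put $\pi_g=(\nu_g\omega^2)^{-1/2}$, so that $\pi_1^2+\pi_2^2=1$. Up to $o_p(1)$, the first maximum in the theorem is the largest squared coordinate of
\[
\pi_1F^{(1)}\big/(t_2^{(1)})^{1/2}-\pi_2F^{(2)}\big/(t_2^{(2)})^{1/2}.
\]
The second maximum is the case in which one weight is $1$ and the other is $0$.

\emph{Covariance.} Let $U=(g_1,\dots,g_p)$, so that $U'U=R_A$ has spectrum in $[c_0^{-2},c_0^2]$. By \eqref{He}, $\sum_ex_eH_e=U\Xi U'$, where
\[
\Xi_{i,j}=\frac{x_{\{i,j\}}}{2(1-r_{i,j}^2)}\quad(i\ne j),\qquad\Xi_{i,i}=-\sum_{j\ne i}r_{i,j}\Xi_{i,j}.
\]
Since $\sum_jr_{i,j}^2\le C$, the Cauchy--Schwarz inequality gives $\|\Xi\|_F\asymp\|x\|$. Thus $x'\Omega x=2\|U\Xi U'\|_F^2\asymp\|x\|^2$. Also $\Omega_{e,e}=1$ and $0\preceq\Omega^d\preceq\Omega/2$, and $\Omega^d=0$ if $A$ is diagonal. So (D4$^*$) yields
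\[
(\eps/2)\,\Omega\preceq\Sigma/t_2\preceq(2-\eps/2)\,\Omega .
\]
The matrix $\Omega^d$ has rank at most $p$ and bounded norm, so $\tr\Omega^d\le Cp$. Call $e$ exceptional if $\Omega^d_{e,e}>\log^{-2}p$ in either group. There are at most $Cp\log^2p$ exceptional pairs.

\emph{Limit law.} Apply Lemma \ref{L2} to each group in turn, conditioning on the other. It remains to treat a centered normal vector $G$ with covariance $\sum_g\pi_g^2\Sigma^{(g)}/t_2^{(g)}$. The probability that some exceptional $G_e^2$ exceeds $x_p(t)$ is at most
\[
Cp\log^2p\,\exp\{-x_p(t)/(4-\eps)\}\to0 .
\]
The other $(1+o(1))p^2/2$ coordinates have variances $1+O(\log^{-2}p)$. Standardizing them changes their largest square by $o_p(1)$. Their correlation matrix has spectrum in $[c,C]$, so (F6) applies. \hfill$\blacksquare$

\medskip\noindent{\bf Proof of Theorem \ref{th4}.}
For (i), take the pair with the largest $|\delta_e|$. Its standardized error is $O_p(1)$ by the linearization above. Hence $(T_n^*)^{1/2}\ge c'\sqrt{\log p}-O_p(1)$.

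For (ii), Theorem \ref{th3} shows that, with probability tending to one, all squared standardized errors are at most $4\log p-\frac12\log\log p$. Then no pair outside $\Psi^*$ is selected. For $e\in\Psi^*$,
\[
(T_e^*)^{1/2}\ge4\sqrt{\log p}\,\{1-O_p(p^{-1/2})\}-(4\log p-\tfrac12\log\log p)^{1/2}.
\]
The right side does not depend on $e$, and exceeds $2\sqrt{\log p}$ with probability tending to one. The one-sample case is identical. \hfill$\blacksquare$

\subsection{Lemmas and Their Proofs}\label{lemmas}

All lemmas assume (D1) and (D2), together with (D3) or (D3$^*$) as the scheme requires. The first collects stability properties of truncated inverses.

\begin{lemma}\label{L1}
Let $S$ be a reduced Gram matrix with truncated inverse $K$.
\begin{itemize}
\item[(a)] $\|K-K^\alpha\|_F=O_*(\sqrt q/N)$. Moreover, let $x_m=b_m\xi_m$, where $b\in\mathbb R^p$ is deterministic, $\|b\|\le1$ and $\xi_m=O_*(1)$. Then, for all $k$ and $l$,
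\[
\Big\|\sum_mx_m(K-K^{(k,m,l)})\Big\|_F=O_*(\sqrt{p+q}/N).
\]
\item[(b)] $\phi_r(K)-\E\phi_r(K)=O_*(N^{-1/2})$ for $r=1,2,3$.
\item[(c)] $\|S-\E S\|\le C\sqrt\gamma+O_*(N^{-1/2})$, and $\|K-I\|=O_*(\sqrt\gamma+p^{-1})$.
\item[(d)] Under variable deletion, for $J\subset J'$, both $\|K_J-K_{J'}\|_1$ and $\|K_J-K_{J'}\|_F^2$ are $O_*(q/p)$. Also $\phi_r(K_J)=t_r+O_*(p^{-1/2})$.
\end{itemize}
\end{lemma}

The second lemma is a normal approximation for quadratic forms whose weights are computed from one another's data.

\begin{lemma}\label{L2}
In either scheme, suppose that $\min_e\Sigma_{e,e}\ge c$, and let $G\sim N(0,\Sigma)$. Then $\sup_{\mathcal R}|\pr(F\in\mathcal R)-\pr(G\in\mathcal R)|\to0$, where $\mathcal R$ ranges over rectangles.
\end{lemma}

The third lemma relates the full-sample estimate to variable deletion.

\begin{lemma}\label{L3}
Under $H_0$:
\begin{itemize}
\item[(a)] $\sqrt{nq}\,\hat a_{i,j}=\lambda_i\lambda_j\sqrt{\sigma_i\sigma_j}\,F_{\{i,j\}}+O_*(p^{-1/2})$ for $i\ne j$;
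\item[(b)] $\max_i|\hat a_{i,i}-h_i|=o_p(1/\log p)$, and $P_{(k,i),(k,i)}/\gamma=h_i+O_*(q^{-1/2}+p^{-1/2})$;
\item[(c)] $p^{-1}\sum_j\sigma_j\lambda_j^2=t_1/t_2+O(p^{-1/2})$.
\end{itemize}
\end{lemma}

The last lemma concerns the denominator of $M_{i,j}$, which does depend on $B$.

\begin{lemma}\label{L4}
Under the conditions of Theorem \ref{th2}, $\max_{i<j}|\hat\theta_{i,j}-h_ih_j|\le C\gamma^2+o_p(1/\log p)$. If $A=I$, then also $\min_{i<j}(\hat\theta_{i,j}-h_ih_j)\ge-o_p(1/\log p)$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{L1}.}
(a) For $\alpha=(k,m,l)$ put $y_m=W_k'A_k\ev_m$, so that $\|y_m\|=O_*(\sqrt q)$. Then
\[
S-S^\alpha=N^{-1}\{w_\alpha(\ev_ly_m'+y_m\ev_l')-w_\alpha^2(A_k)_{m,m}\ev_l\ev_l'\}.
\]
This has rank at most two and norm $O_*(\sqrt q/N)$. So neither inverse is truncated outside a negligible event, and the resolvent identity gives the first bound. Iterating the identity once, and using $q\le N$, gives
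\[
K-K^\alpha=-N^{-1}w_\alpha K(\ev_ly_m'+y_m\ev_l')K+O_*(1/N)
\]
in Frobenius norm. Now $\|\sum_mx_mw_\alpha y_m\|\le C\|W_k\|(\sum_mx_m^2w_\alpha^2)^{1/2}=O_*(\sqrt{p+q})$. The remainders contribute $O_*(\sum_m|b_m|/N)=O_*(\sqrt p/N)$.

(b) On matrices of bounded norm, $\phi_r$ is $(C/q)$-Lipschitz for $\|\cdot\|_1$. By (a) and the rank bound, resampling one entry changes $\phi_r(K)$ by $O_*(q^{-1/2}N^{-1})$. Apply (F3) to the $Nq$ entries.

(c) Apply (F1) to $x'Sx$ for $x$ in a $1/4$-net of the unit sphere with at most $9^q$ points. This gives $\|S-\E S\|\le C\{\sqrt{(q+y)/N}+(q+y)/N\}$ with probability at least $1-2e^{-y}$. The second claim follows because $\E S=\{1+O(1/p)\}I$.

(d) The two Gram matrices differ by a positive semidefinite matrix with trace $O_*(nq/N)=O_*(q/p)$. Use the resolvent identity, the inequality $\|D\|_F^2\le\|D\|\|D\|_1$, and (b). \hfill$\blacksquare$

\medskip\noindent{\bf Proof of Lemma \ref{L2}.}
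We combine the smooth maximum of \citet{CCK13} with a Stein coupling in the sense of \citet{CR}. The dependence between the weights and the forms is handled in Step 4.

\emph{Step 1: smoothing.} Adjoin the coordinates $-F_e$, which corresponds to replacing $v_e$ by $-v_e$. It then suffices to treat sets $\{x\le y\}$ in dimension at most $p^2$. Let $\psi_0$ be smooth and decreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. With $\varrho=\log^2p$, put
\[
\psi(x)=\psi_0\Big(\frac{\log p}\varrho\log\sum_e\exp\{\varrho(x_e-y_e)\}\Big).
\]
This lies between the indicators of $\{x\le y-2/\log p\}$ and $\{x\le y+1/\log p\}$. By (F4), it suffices to show that $\E\psi(F)-\E\psi(G)\to0$ uniformly in $y$. The normalized exponential weights sum to one. They change by a bounded factor when each coordinate of $x$ moves by at most $1/\varrho$. Differentiation therefore gives
\begin{equation}\label{smooth}
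\sum_{e,f}|\partial_{ef}\psi(x)|\le C\varrho^2,\qquad\sum_{e,f,f'}\ \sup_{\|z\|_\infty\le1/\varrho}|\partial_{eff'}\psi(x+z)|\le C\varrho^3 .
\end{equation}
We also record a consequence of (F1) and $u_e\perp v_e$. If $D$ is independent of $(W_k'u_e,W_k'v_e)_{k\in I}$ and $\|D\|_F=O_*(b)$, then
\begin{equation}\label{HW}
\sum_{k\in I}u_e'W_kDW_k'v_e=O_*(b\sqrt n).
\end{equation}

\emph{Step 2: the case $p>(nq)^2$.} Here $\|K-I\|=O_*(p^{-1/4})$ by Lemma \ref{L1}(c). Let $F^o$ be $F$ with every weight replaced by $I$. By \eqref{HW}, applied to each fold in the case of fold deletion, $F_e-F_e^o=O_*(p^{-1/4})$. The vector $F^o$ is a normalized sum of $nq$ i.i.d.\ vectors with sub-exponential coordinates. Its covariance $\Sigma^o$ is \eqref{Sigma} with $t_2=t_3=1$, so its entries are within $O(p^{-1/4})$ of those of $\Sigma$. By (F4) and (F5) we may replace $F$ by $G^o\sim N(0,\Sigma^o)$. Gaussian interpolation and \eqref{smooth} give $|\E\psi(G^o)-\E\psi(G)|\le C\varrho^2p^{-1/4}$.

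In the remaining steps we assume $p\le(nq)^2$, so that $N\le(nq)^3$.

\emph{Step 3: the coupling.} Let $C^e=(nq)^{-1/2}\bigoplus_kH_e\otimes K_{e,k}$. Then $F_e=\sum_{\alpha,\beta}C^e_{\alpha\beta}w_\alpha w_\beta$ and $\tr C^e=0$. In both schemes, row $\alpha$ of $C^e$ does not depend on $w_\alpha$. Put
\begin{align*}
\eta_{\alpha e}&=C^e_{\alpha\alpha}(w_\alpha^2-1)+w_\alpha\sum_{\beta\ne\alpha}C^e_{\alpha\beta}w_\beta,\\
\tau_{\alpha e}&=C^e_{\alpha\alpha}(w_\alpha^2-1)+2w_\alpha\sum_{\beta\ne\alpha}C^e_{\alpha\beta}w_\beta,\\
\rho_{\alpha e}&=(nq)^{-1/2}\sum_{k'}u_e'W_{k'}(K_{e,k'}-K_{e,k'}^\alpha)W_{k'}'v_e,
\end{align*}
and $\Delta_{\alpha e}=\tau_{\alpha e}+\rho_{\alpha e}$. Then $F=\sum_\alpha\eta_\alpha$, and $\eta_\alpha$ has mean zero given all entries other than $w_\alpha$. In each summand of $F_e$, the entry $w_\alpha$ occurs in the weight or in the two outer vectors, but never in both. Hence $F-\Delta_\alpha$ does not depend on $w_\alpha$.

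Take $G$ independent of the data and put $Z_t=\sqrt tF+\sqrt{1-t}\,G$. The properties just listed and Gaussian integration by parts give
\[
2\frac d{dt}\E\psi(Z_t)=t^{-1/2}\sum_\alpha\E\,\eta_\alpha'\{\nabla\psi(Z_t)-\nabla\psi(Z_t-\sqrt t\Delta_\alpha)\}-\E\tr\{\Sigma\nabla^2\psi(Z_t)\}.
\]
Let $\mu_{e,m}=|u_{e,m}|+|v_{e,m}|$, so that $\sum_m\mu_{e,m}^2\le4$. For $\alpha=(k,m,l)$, (F1), \eqref{HW} and Lemma \ref{L1}(a) give
\begin{equation}\label{sizes}
\eta_{\alpha e},\ \tau_{\alpha e}=O_*(\mu_{e,m}/\sqrt{nq}),\qquad\rho_{\alpha e}=O_*(1/N).
\end{equation}
Since $nq\le N^2$, the event $\max_{\alpha,e}|\Delta_{\alpha e}|>1/\varrho$ is negligible. Taylor's formula, \eqref{smooth} and H\"older's inequality now yield
\[
|\E\psi(F)-\E\psi(G)|\le C\varrho^2\,\E\max_{e,f}\Big|\sum_\alpha\eta_{\alpha e}\Delta_{\alpha f}-\Sigma_{e,f}\Big|+C\varrho^3\,\E\max_e\sum_\alpha(|\eta_{\alpha e}|^3+|\Delta_{\alpha e}|^3)+o(1).
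\]
By \eqref{sizes}, each sum of cubes is $O_*((nq)^{-1/2}+N^{-1})=O_*(p^{-1/4})$. It therefore suffices to prove
\begin{equation}\label{goal}
\sum_\alpha\eta_{\alpha e}\rho_{\alpha f}=O_*(p^{-1/2}),\qquad\sum_\alpha\eta_{\alpha e}\tau_{\alpha f}=\Sigma_{e,f}+O_*(p^{-1/8}).
\end{equation}

\emph{Step 4: the first sum in \eqref{goal}.} Under variable deletion only $2nq$ of the $\eta_{\alpha e}$ are nonzero. By \eqref{sizes}, the sum is $O_*(\sqrt{nq}/N)=O_*(p^{-1/2})$.

Under fold deletion all $Nq$ terms may be nonzero, so we first sum over $m$. Fix $k\in I_s$ and $l$. For $\alpha=(k,m,l)$,
\[
\sqrt{nq}\,\eta_{\alpha e}=\tfrac12(K_{(s)}W_k'v_e)_l\,u_{e,m}w_\alpha+\tfrac12(K_{(s)}W_k'u_e)_l\,v_{e,m}w_\alpha-(K_{(s)})_{l,l}\,u_{e,m}v_{e,m}.
\]
Each of the three terms is an $O_*(1)$ factor free of $m$, times a coefficient $x_m$ as in Lemma \ref{L1}(a). This coefficient depends on $W_k$ only. We have
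\[
\sum_mx_m\rho_{\alpha f}=(nq)^{-1/2}\sum_{s'\ne s}\sum_{k'\in I_{s'}}u_f'W_{k'}D_{s'}W_{k'}'v_f,\qquad D_{s'}=\sum_mx_m(K_{(s')}-K_{(s')}^\alpha).
\]
The matrix $D_{s'}$ is independent of fold $s'$. By \eqref{HW} and Lemma \ref{L1}(a), the left side is $O_*(q^{-1/2}\sqrt{p+q}/N)$. Sum over the $nq$ values of $(k,l)$ and divide by $\sqrt{nq}$. The result is $O_*(\sqrt{n(p+q)}/N)=O_*(p^{-1/2})$.

\emph{Step 5: the second sum in \eqref{goal}.} We first freeze the weights. Under fold deletion, treat the terms from each fold separately and condition on the other folds. Under variable deletion, replace $K_e$ and $K_f$ by $K_{e\cup f}$ and condition on this matrix. The difference $K_e-K_{e\cup f}$ is independent of the variables in $e$. So (F1) and Lemma \ref{L1}(d) show that the replacement moves the vector $(\eta_{\alpha e})_\alpha$ by $O_*(p^{-1/2})$ in Euclidean norm. The same holds for $(\tau_{\alpha f})_\alpha$. Both vectors have norm $O_*(1)$, so the sum changes by $O_*(p^{-1/2})$.

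With frozen weights, the conditional mean of $\eta_{\alpha e}\tau_{\alpha f}$ is $2\sum_\beta C^e_{\alpha\beta}C^f_{\alpha\beta}+(\kappa-3)C^e_{\alpha\alpha}C^f_{\alpha\alpha}$. By Lemma \ref{L1}(b,d), these means add up to $\Sigma_{e,f}+O_*(p^{-1/2})$.

To bound the fluctuation, resample $w_\beta$ as $w_\beta+\xi_\beta$, where $\beta=(k,m,l)$. The terms with $\alpha\ne\beta$ change in total by
\[
\xi_\beta\sum_{\alpha\ne\beta}\big(C^e_{\alpha\beta}w_\alpha\tau_{\alpha f}+2C^f_{\alpha\beta}w_\alpha\eta_{\alpha e}\big)+2\xi_\beta^2\sum_{\alpha\ne\beta}C^e_{\alpha\beta}C^f_{\alpha\beta}w_\alpha^2 .
\]
The second expression is $O_*(\mu_{e,m}/(nq))$, and so is the change in the term $\alpha=\beta$. The squares of these quantities sum over $\beta$ to $O_*(1/(nq))$. For the first expression, note that $C^e$ and $C^f$ with their diagonals removed have norm $O((nq)^{-1/2})$. The vectors $(w_\alpha\tau_{\alpha f})_\alpha$ and $(w_\alpha\eta_{\alpha e})_\alpha$ have norm $O_*(1)$, and $\max_\beta\xi_\beta^2=O_*(\log N)$. So these squares sum to $O_*(\log N/(nq))$. By (F3), the fluctuation is $O_*((nq)^{-1/4})=O_*(p^{-1/8})$. This proves \eqref{goal}. \hfill$\blacksquare$

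\medskip\noindent{\bf Proof of Lemma \ref{L3}.}
Fix $i\ne j$ and write $K=K_{\{i,j\}}$. Let $Z$ be the $2n\times q$ matrix with rows $z_{(k,m)}'=\sqrt{\sigma_m}\,\ev_m'W_k$, for $m\in\{i,j\}$. It is independent of $K$. We index rows by $a,b$. Put
\[
Q=ZKZ'/N,\qquad Q_0=\gamma\phi_1(K)\diag(\sigma_iI_n,\sigma_jI_n),\qquad E=Q-Q_0,
\]
and let $R=(I+Q)^{-1}$ and $\Lambda=(I+Q_0)^{-1}$. Both have norm at most one. By Lemma \ref{L1}(d), the diagonal entries of $\Lambda$ belonging to variable $m$ equal $\Lambda_m=\lambda_m+O_*(\gamma p^{-1/2})$.

By the Woodbury identity, outside a negligible event the corresponding $2n\times2n$ block of $P$ is
\begin{equation}\label{block}
I-R=I-\Lambda+\Lambda E\Lambda-\Gamma,\qquad\Gamma=\Lambda ERE\Lambda .
\end{equation}
For deterministic unit vectors $x$ and $y$, (F1) gives
\begin{equation}\label{E}
y'Ex=O_*(\sqrt q/N),\qquad\text{and hence}\qquad\|Ex\|=O_*(\sqrt{nq}/N)=O_*(\sqrt{\gamma/p}).
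\end{equation}

\emph{Off-diagonal entries.} Let $a\ne b$. A subscript $-a$ denotes removal of index $a$, and $R^{(a)}=(I+Q_{-a,-a})^{-1}$. Schur's formula gives
\[
-R_{a,b}=R_{a,a}\,\ev_b'R^{(a)}Z_{-a}Kz_a/N .
\]
By the resolvent identity, $\|(R^{(a)}-\Lambda_{-a,-a})\ev_b\|\le\|E\ev_b\|$ and $|R_{a,a}-\Lambda_{a,a}|\le\|E\ev_a\|$. Replace $R^{(a)}$ by $\Lambda_{-a,-a}$ in the formula. Apart from the factor $R_{a,a}\le1$, the error is a linear form in $z_a$ with coefficients independent of $z_a$. It is therefore
\[
O_*\Big(\frac{\sqrt{nq}}N\cdot\frac{\sqrt{n+q}}N\Big)=O_*(p^{-1/2}\sqrt q/N).
\]
Replacing $R_{a,a}$ by $\Lambda_{a,a}$ then causes an error of at most the same order. What remains is $\Lambda_{a,a}\Lambda_{b,b}E_{a,b}$. Comparing with \eqref{block},
\begin{equation}\label{Gamma}
\Gamma_{a,b}=O_*(p^{-1/2}\sqrt q/N),\qquad a\ne b .
\end{equation}

\emph{Part (a).} We need square-root cancellation in $\sum_k\Gamma_{(k,i),(k,j)}$. Permuting the $n$ rows of variable $j$ preserves the joint law of $(Z,K)$ and permutes $\Gamma$ accordingly. So this sum has the law of
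\[
U(\pi)=\sum_k\Gamma_{(k,i),(\pi(k),j)},
\]
where $\pi$ is an independent uniform permutation. Let $x$ and $y$ be the normalized indicator vectors of the rows of variables $i$ and $j$. Given the data, $U(\pi)$ has mean $x'\Gamma y$, and
\[
|x'\Gamma y|\le\|Ex\|\,\|Ey\|=O_*(nq/N^2)=O_*(p^{-1/2}\sqrt{nq}/N).
\]
Now reveal $\pi(1),\pi(2),\dots$ in turn. The $k$th martingale difference is a conditional expectation of $U(\pi)-U(\pi\circ(k\,k'))$, where $k'$ is uniform on $\{k,\dots,n\}$. This difference involves at most four off-diagonal entries of $\Gamma$, at positions independent of the data. By \eqref{Gamma} and Burkholder's inequality, $U(\pi)=O_*(p^{-1/2}\sqrt{nq}/N)$.

Finally, $\sum_kE_{(k,i),(k,j)}=\sqrt{\sigma_i\sigma_j}\,F_{\{i,j\}}\sqrt{nq}/N$. Part (a) follows from \eqref{proj} and \eqref{block}.

\emph{Part (b).} For $a=(k,i)$, \eqref{block} and \eqref{E} give
\begin{equation}\label{Paa}
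P_{a,a}=1-\Lambda_i+\Lambda_i^2E_{a,a}+O_*(\gamma/p).
\end{equation}
Since $(1-\Lambda_i)/\gamma=h_i+O_*(p^{-1/2})$, the second claim follows. Averaging over $k$,
\begin{equation}\label{diag}
\hat a_{i,i}=\frac{1-\Lambda_i}\gamma+\frac{\sigma_i\Lambda_i^2}{nq}\sum_k(\ev_i'W_kKW_k'\ev_i-\tr K)+O_*(1/p).
\end{equation}
By (F1), the middle term is $O_*((nq)^{-1/2})$. Its maximum over $i$ is $O_p(\sqrt{\log p/(nq)})$, which is $o_p(1/\log p)$ by (D1).

\emph{Part (c).} Take expectations in \eqref{ward} for a row $a$ of variable $i$. Given $K$, the entry $E_{a,a}$ is centered, and $\E E_{a,a}^2=O(\gamma/N)$. By \eqref{Paa}, the right side of \eqref{ward} has mean $\gamma\{t_1\sigma_i\lambda_i^2+O(p^{-1/2})\}$. For a row $b\ne a$ of variable $m$, use a block that contains both rows. Then \eqref{block}, \eqref{Gamma} and Lemma \ref{L1}(d) give
\[
\E P_{a,b}^2=qN^{-2}\{t_2\sigma_i\sigma_m\lambda_i^2\lambda_m^2+O(p^{-1/2})\}.
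\]
Sum over $b$ and divide by $\gamma t_2\sigma_i\lambda_i^2$. \hfill$\blacksquare$

\medskip\noindent{\bf Proof of Lemma \ref{L4}.}
For $a=(k,i)$ write $x_a=X_k'\ev_i$ and $y_a=\tilde B^{-1/2}x_a$, so that $\|y_a\|^2=NP_{a,a}$. By Lemma \ref{L3}(a), $\max_{i<j}\hat a_{i,j}^2=o_p(1/\log p)$. We may therefore replace $\hat\theta_{i,j}$ by $n^{-1}\sum_k\Theta_k$, where
\[
\Theta_k=q^{-1}\sum_ly_{a,l}^2y_{b,l}^2,\qquad a=(k,i),\quad b=(k,j).
\]
We use the formula $D^{-1/2}=(2/\pi)\int_0^\infty(D+t^2I)^{-1}dt$ for positive definite $D$.

\emph{Case $q\le p^{1/4}$.} By Lemma \ref{L1}(c) and this formula, $\|y_a-\sqrt{\sigma_i}\,W_k'\ev_i\|=O_*(\sqrt{\gamma q})=O_*(p^{-1/4})$. Also $h_i=\sigma_i+O(p^{-1/4})$. It remains to bound the average over $(k,l)$ of the i.i.d.\ centered variables $w_{(k,i,l)}^2w_{(k,j,l)}^2-1$. Their $L^r$ norms are at most $Cr^2$. Apply Rosenthal's inequality, whose constant is at most $Cr$, with $r=\log p$. The maximum over $i<j$ of the absolute averages is
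\[
O_p\{(nq)^{-1/2}\log p+(nq)^{-0.9}\log^3p\}=o_p(1/\log p).
\]
Both claims follow in this case.

\emph{Case $q>p^{1/4}$.} Fix $k$, and let $K$ be the truncated inverse that omits only the rows $a$ and $b$. Put $B_0=B^{1/2}K^{-1}B^{1/2}$. This matrix is independent of $(x_a,x_b)$ and has spectrum in $[c,C]$. Outside a negligible event, $\tilde B=B_0+(x_ax_a'+x_bx_b')/N$. Define
\[
G_t=(B_0+t^2I)^{-1},\qquad g_t=\tr(BG_t)/N\le C\gamma,\qquad\Pi_i=\frac2\pi\int_0^\infty\frac{G_t}{1+\sigma_ig_t}\,dt .
\]
With $V=(x_a,x_b)$, the Woodbury identity gives $(\tilde B+t^2I)^{-1}V=G_tV(I_2+V'G_tV/N)^{-1}$. By (F1), $V'G_tV/N=g_t\diag(\sigma_i,\sigma_j)+O_*(N^{-1/2})$, and each entry of $G_tV$ is $O_*((1+t^2)^{-1})$. Integrating over $t$,
\[
y_{a,l}=(\Pi_ix_a)_l+O_*(N^{-1/2}),\qquad y_{b,l}=(\Pi_jx_b)_l+O_*(N^{-1/2}).
\]
Let $s_{i,l}=\sigma_i(\Pi_iB\Pi_i)_{l,l}$ and $\bar s_i=q^{-1}\sum_ls_{i,l}$. Applying (F1) to $x_a$ and then to $x_b$ gives
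\[
\Theta_k=q^{-1}\sum_ls_{i,l}s_{j,l}+O_*(q^{-1/2}),\qquad P_{a,a}/\gamma=\|y_a\|^2/q=\bar s_i+O_*(q^{-1/2}).
\]
By Lemma \ref{L3}(b), $\bar s_i=h_i+O_*(p^{-1/8})$. Hence
\begin{equation}\label{Theta}
\Theta_k=h_ih_j+q^{-1}\sum_l(s_{i,l}-\bar s_i)(s_{j,l}-\bar s_j)+O_*(p^{-1/8}).
\end{equation}
If $A=I$, then $\Pi_i=\Pi_j$ and the middle term is nonnegative. Averaging over $k$ proves the second claim.

In general $\|\Pi_i-B_0^{-1/2}\|\le C\gamma$. A resolvent expansion gives, in spectral norm,
\[
B_0^{-1/2}=B^{-1/2}-\frac2\pi\int_0^\infty(B+t^2I)^{-1}(B_0-B)(B+t^2I)^{-1}dt+O(\|B_0-B\|^2).
\]
The Gram matrix that defines $K$ has mean $\{1+O(1/N)\}I$. So Lemma \ref{L1}(c) gives $\|B_0-B\|^2\le C\gamma+O_*(1/N)$. Also (F1) gives $u'(B_0-B)v=O_*(N^{-1/2})$ for deterministic unit vectors $u,v$, which bounds the linear term in $s_{i,l}$. Therefore $|s_{i,l}-\sigma_i|\le C\gamma+O_*(N^{-1/2})$. The middle term of \eqref{Theta} is then at most $C\gamma^2+O_*(1/N)$ in modulus. Averaging over $k$ and taking the maximum over $i<j$ proves the first claim. \hfill$\blacksquare$

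\end{document}
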